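# Differentiating through Perturbed Dynamic Programs using Two Forward Passes: Near-Minimax Variance for Lipschitz Decoders

Claude

*Autonomous unpublished manuscript*

## Abstract

Discrete structured variational auto-encoders (VAEs) often sample a latent structure by adding Gumbel noise to the scores of its parts and running a dynamic program. Experiments of Berliner et al. suggest that forward evaluations train such models as well as differentiable relaxations do. We prove a worst-case form of this claim for estimating the gradient with respect to the scores, when the decoder loss is 1-Lipschitz in Hamming distance. Consider structures made of $n$ out of polynomially many parts, generated by an unambiguous, decomposable dynamic program with $S$ rules. We construct an unbiased estimator that evaluates the decoder twice, runs in expected time polynomial in $S$, and has variance $O(n^2\log^3 n\,\log S)$ at every score vector. On projective dependency trees this is $O(n^2\log^4 n)$, while REINFORCE with the best sample-independent baseline can have variance $\Omega(n^3)$. Conversely, every estimator for these trees that makes $m\le e^{cn}$ decoder calls has worst-case squared error $\Omega(n^2/(m\log 2m))$, even if it is biased and differentiates the decoder at relaxed inputs. The factor $\log S$ is also necessary in the worst case, up to logarithms of $n$ and $m$.

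## 1 Introduction

A structured VAE explains its input through a combinatorial object, such as a parse tree. A common design scores the possible parts of this object, perturbs the scores, and gives the highest-scoring structure to a decoder [1, 2, 4]. Training the encoder then requires the gradient of an expectation over a discontinuous map. Much of the literature approximates this gradient by relaxing the maximization and back-propagating through the decoder [4, 5, 6].

Berliner et al. [1] questioned whether relaxations are needed. They trained structured VAEs with Natural Evolution Strategies (NES), which uses only forward evaluations, and matched differentiable perturb-and-parse [4] on projective dependency trees. Their convergence theorem assumes the exact gradient of a smoothed objective. It therefore leaves open how many forward evaluations a gradient costs, and whether some relaxation could be much cheaper.

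There is reason to expect a large gap. For continuous variables, giving up derivatives costs a factor of the dimension [19]. For a tree on $n$ words, the loss can fluctuate by order $n$, and a score function estimator passes this fluctuation to each of order $n$ random decisions. The resulting variance is of order $n^3$. The usual remedy assigns credit locally through the Markov structure of the sampler. Perturb-and-MAP distributions lack that structure in general, since the optimality of one constituent depends on the noise throughout the sentence.

We show that local credit assignment is nevertheless possible, with no bias. Once a fragment of a derivation is known to be present, the noise inside it has no further effect on the structure outside it. Its presence, in turn, reveals only logarithmically many bits about that noise. Applying both facts at every scale removes a factor of $n$ from the variance, up to logarithms.

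**Our contributions:** For decoder losses that are 1-Lipschitz in Hamming distance: (1) We give an unbiased estimator, using two forward passes, for every unambiguous, decomposable dynamic program whose structures have a fixed number $n$ of parts. For programs of polynomial size, it runs in expected polynomial time and has variance $O(n^2\log^4 n)$. (2) For projective dependency trees, we prove that decoder derivatives improve the error by at most logarithmic factors, in the worst case over scores and decoders and for up to $e^{cn}$ calls. (3) In the same sense, we determine the cost for larger programs with at most $n^2$ parts. With about $n2^w$ rules and $m$ calls, it is $n^2\min\{1,w/m\}$ up to logarithms, with or without derivatives.

## 2 Background

Throughout, $c$ and $C$ denote positive absolute constants, and $\|\cdot\|$ is the Euclidean norm. The variance of a random vector is the trace of its covariance.

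**The perturb-and-MAP objective.** Let $E$ be a finite set of parts, and let $\mathcal Z\subseteq\{0,1\}^E$ be a family of structures, each with exactly $n$ parts. Given scores $\theta\in\mathbb R^E$ and independent standard Gumbel variables $\gamma=(\gamma_e)_{e\in E}$, define

$$z(\gamma)=\arg\max_{z\in\mathcal Z}\langle\theta+\gamma,z\rangle,\qquad J(\theta)=\mathbb E\,f(z(\gamma)).$$

The maximizer is almost surely unique. Here $f$ is the decoder loss, so $J$ is the reconstruction term in Eq. 2 of [1]. The KL term does not involve the decoder, and we do not treat it. Differentiating the Gumbel density gives

$$\nabla J(\theta)=\mathbb E[f(z(\gamma))\,\xi],\qquad \xi_e=1-e^{-\gamma_e}.\tag{1}$$

The variables $e^{-\gamma_e}$ are standard exponentials, so $\xi$ has mean zero and identity covariance.

We call $f$ *1-Lipschitz* if $|f(z)-f(z')|\le\|z-z'\|_1$ on $\mathcal Z$. Its values then lie in an interval of length $2n$, and Eq. 1 implies

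$$\|\nabla J(\theta)\|^2\le\operatorname{Var}f(z(\gamma))\le n^2.\tag{2}$$

**Dynamic programs.** A program consists of items, a start item, and an acyclic set of $S$ rules. A rule is either $a\to bb'$ for items $a,b,b'$, or $a\to e$ for a part $e$. The *scope* $E_a$ is the set of parts that occur in some derivation from $a$. We always require two properties:

- *Decomposability:* $E_b\cap E_{b'}=\emptyset$ for every rule $a\to bb'$.
- *Unambiguity:* mapping a derivation from the start item to its set of parts is a bijection onto $\mathcal Z$.

We delete items and parts that occur in no complete derivation, leaving at most $S$ of each. All derivations from $a$ have the same number $|a|$ of parts, because they can be substituted for one another in a complete derivation. A MAP call computes $z(\gamma)$ and its derivation in $O(S)$ operations.

The Viterbi, CKY and Eisner [3] algorithms have this form, with polynomial $S$, after the usual binarization and removal of unary and empty rules. For Eisner's algorithm the parts are arcs, and the scope of a span contains only arcs inside that span.

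**Minimax risk.** To compare with relaxations, let $\mathcal F$ be the smooth functions on $[0,1]^E$ with $|\partial_ef|\le1$ for all $e$. These are 1-Lipschitz on $\mathcal Z$. A *forward call* returns $f(z)$ at a chosen $z\in\mathcal Z$. A *gradient call* returns $f$ and its derivatives of all orders at a chosen point of $[0,1]^E$. Define

$$R_{\rm fwd}(\mathcal Z,m)=\sup_\theta\ \inf_{\hat g}\ \sup_{f\in\mathcal F}\ \mathbb E\|\hat g-\nabla J(\theta)\|^2,$$

where $\hat g$ makes at most $m$ forward calls. Define $R_{\rm grad}$ in the same way with gradient calls, so that $R_{\rm grad}\le R_{\rm fwd}$. Estimators know $\mathcal Z$ and $\theta$. They may be adaptive, randomized, biased and computationally unbounded.

## 3 Structured VAE optimization using hierarchical resampling

We cut the derivation of the sampled structure into nested pieces. An item occurs at most once in a derivation, since nested nodes have different sizes and other pairs of nodes have disjoint scopes. We therefore identify nodes with items.

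A *region* is a pair $P=(a,b)$, where $b$ is a proper descendant of $a$ or a dummy symbol $\bot$ with $|\bot|=0$ and $E_\bot=\emptyset$. Its nodes are those at or below $a$ and not at or below $b$. Its size is $|P|=|a|-|b|$, and its scope is $E_P=E_a\setminus E_b$.

Starting from (start item, $\bot$), we split each region $P=(a,b)$ into smaller regions and *stubs*. Stubs have size zero and are not split further.

1. If $|P|=1$, let $e$ be the part derived in $P$. The only child is the stub $(P,e)$, with scope $E_P$.
2. If $|P|\ge2$ and $b=\bot$, walk down from $a$, always taking the larger child (the first, in a tie). Stop at the first node $v$ with $|v|\le2|P|/3$. The children are $(a,v)$ and $(v,\bot)$.
3. If $|P|\ge2$ and $b\ne\bot$, let $v$ be the last node on the path from $a$ to $b$ with $|v|-|b|>|P|/2$. Let $\rho$ be the rule used at $v$, with children $v'$ on the path and $v''$ off it. The children of $P$ are $(a,v)$ if $v\ne a$, $(v',b)$ if $v'\ne b$, $(v'',\bot)$, and the stub $(P,\rho)$ with scope $E_v\setminus(E_{v'}\cup E_{v''})$.

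Regions and stubs are called *cells*, and $\mathcal T(z)$ denotes the resulting tree of cells. The total number of cells, over all structures, is $K\le S(S+1)^2\le4S^3$.

For $I\in\mathcal T(z(\gamma))$, the procedure $\mathrm{Resample}(\gamma,I)$ keeps the noise outside $E_I$ fixed. It redraws the noise on $E_I$ until the resulting vector $\gamma'$ satisfies $I\in\mathcal T(z(\gamma'))$, and returns $\gamma'$. We write $\gamma_{-I}$ for the noise outside $E_I$, and $\xi_I$ for $\xi$ with the coordinates outside $E_I$ set to zero.

> **Algorithm 1: Hierarchical resampling**
>
> **Input:** scores $\theta$.
>
> 1. Draw $\gamma$. Compute $z=z(\gamma)$ and $W=\sum_{P\in\mathcal T(z)}|P|$.
> 2. Choose a region $P\in\mathcal T(z)$ with probability $|P|/W$.
> 3. Set $z'=z(\mathrm{Resample}(\gamma,P))$.
> 4. For each child $I$ of $P$ in $\mathcal T(z)$, let $\hat\zeta_I$ be the average of $\xi_I$ over $|E|$ independent outputs of $\mathrm{Resample}(\gamma,I)$.
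> 5. Return $\displaystyle \hat g=\frac{W}{|P|}\,\big(f(z)-f(z')\big)\sum_{I\text{ child of }P}\hat\zeta_I$.

The decoder is used only in the last step, and only on valid structures.

**Theoretical Guarantees.** The first lemma takes the place of a Markov property.

**Lemma 1.** *The cell trees have the following properties.*

*(a) The root has scope $E$, and the leaves are the stubs. Each region has at most four children, whose scopes partition its scope.*

*(b) $W\le nL$, where $L=2+2\log_{3/2}n$.*

*(c) Let $\gamma,\gamma'$ agree outside $E_I$ and have unique maximizers $z,z'$. If $I$ belongs to both $\mathcal T(z)$ and $\mathcal T(z')$, then it has the same ancestors in both trees, and $\|z-z'\|_1\le2|I|$.*

The second lemma will show that the vectors $\hat\zeta_I$ are short, even when $E_I$ is large.

**Lemma 2.** *For each of the $K$ cells, let $\nu_I$ be a vector of norm at most one that is supported on $E_I$ and depends only on $\gamma_{-I}$. Then*

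$$\mathbb E\max_I\langle\nu_I,\xi\rangle^2\le C\log(2|E|)\log(2K).$$

**Theorem 1.** *Let $\mathcal Z$ consist of structures with $n$ parts, generated by an unambiguous, decomposable program with $S$ rules. For every $\theta$ and every $f:\mathcal Z\to\mathbb R$, Algorithm 1 satisfies $\mathbb E\hat g=\nabla J(\theta)$. It makes two forward calls and, in expectation, at most $1+4|E|S^3$ MAP calls. If $f$ is 1-Lipschitz, then*

$$\mathbb E\|\hat g\|^2\le C\,n^2\log^2(2n)\,\log(2|E|)\,\log(2S).$$

The proofs are in Appendix A. Informally, a region contributes a loss difference of order $|P|$ times a vector of logarithmic length. The sizes of all regions add up to only $O(n\log n)$.

For the loss per part, $f/n$, the variance is thus polylogarithmic on programs of polynomial size. This gives a convergence guarantee that uses sampled gradients and concerns the objective itself, with no Gaussian smoothing.

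**Corollary 1.** *Assume the setting of Theorem 1 with $S\le n^{O(1)}$. On a finite training set, let $\ell(\phi)=\frac1n\mathbb E_xJ_x(h_\phi(x))$, where each $J_x$ has a fixed 1-Lipschitz decoder loss. Suppose the encoder Jacobian has operator norm at most $B$ and $\nabla\ell$ is $\beta$-Lipschitz. Then $T$ steps of stochastic gradient descent with Algorithm 1 and a suitable step size satisfy*

$$\frac1T\sum_{t=1}^T\mathbb E\|\nabla\ell(\phi^{(t)})\|^2=O\Big(B\log^2n\,\sqrt{\beta/T}\Big).$$

## 4 Lower bounds

We first give a general criterion for hardness. We then apply it to dependency parsing and to programs of growing size. The proofs are in Appendix B.

### 4.1 Codes in the latent space

A *linear code* is a set $\mathcal C\subseteq\{\pm1\}^r$ that is a group under coordinatewise multiplication. Its dimension is $\log_2|\mathcal C|$. Suppose there are disjoint sets of parts $A_0$ and $A_i^\pm$ for $1\le i\le r$, with $|A_i^\pm|=q$. We say that $\mathcal Z$ *contains $\mathcal C$ with multiplicity $q$* if the structures that use only these parts are exactly

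$$z_s=A_0\cup A_1^{s_1}\cup\dots\cup A_r^{s_r},\qquad s\in\mathcal C.$$

**Lemma 3.** *There is an absolute constant $C_0$ with the following property. Suppose $\mathcal Z$ contains, with multiplicity $q$, a linear code of length $r$, dimension at least $r/4$ and minimum distance $d$. If $|\mathcal C|\ge C_0(m+r)$, then*

$$R_{\rm grad}(\mathcal Z,m)\ge c\,(qd)^2\min\{1,r/m\}.$$

The structures $z_s$ are far apart. The decoder can therefore take unrelated values on them, and derivatives near one of them say nothing about the others.

### 4.2 Dependency parsing

Let $\mathcal D_n$ be the projective dependency trees on $n$ words. In such a tree, every word has one head, there are no cycles, and no two arcs cross when the root symbol is placed to the left of the sentence.

**Theorem 2.** *For all sufficiently large $n$ and all $1\le m\le e^{cn}$,*

$$\frac{c\,n^2}{m\log(2m)}\le R_{\rm grad}(\mathcal D_n,m)\le R_{\rm fwd}(\mathcal D_n,m)\le\frac{C\,n^2\log^4n}{m}.$$

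The lower bound applies to every relaxation that is used to estimate $\nabla J$ and accesses the decoder through its values and derivatives. This includes differentiable perturb-and-parse [4], stochastic softmax tricks [5] and relaxed control variates [11].

The standard forward-only estimator does not attain this rate. Write $p_\theta$ for the law of $z(\gamma)$.

**Proposition 1.** *For all sufficiently large $n$, there are scores $\theta$ on $\mathcal D_n$ and a linear $f\in\mathcal F$ such that*

$$\operatorname{Var}\big[(f(z)-b)\,\omega\big]\ge c\,n^3$$

*whenever $\mathbb E[\omega\mid z]=\nabla_\theta\log p_\theta(z)$ and the baseline $b$ is independent of $(z,\omega)$.*

This covers both $\omega=\xi$ and the exact marginal score $\omega=\nabla_\theta\log p_\theta(z)$.

### 4.3 Scalability analysis

The size of a program clearly affects its running time. The next result shows that it also governs the worst-case number of decoder calls, even when computation is free.

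**Theorem 3.** *Let $n$ be sufficiently large, let $1\le w\le n/8$ be an integer, and let $1\le m\le e^{cn}$. Consider families of structures with $n$ parts and $|E|\le n^2$ that have an unambiguous, decomposable program with at most $3n2^w$ rules. Every such family satisfies*

$$R_{\rm fwd}(\mathcal Z,m)\le C\,n^2\min\{1,w/m\}\log^4n,$$

*and some such family satisfies*

$$R_{\rm grad}(\mathcal Z,m)\ge\frac{c\,n^2\min\{1,w/m\}}{\log(2m)}.$$

## 5 Related work

Gumbel-Softmax [12, 13] relaxes a categorical variable. Corro and Titov [4] and Paulus et al. [5] extend it to structures, and SparseMAP [6] provides a sparse relaxation. These methods give up unbiasedness. REBAR [11] restores it by using a relaxation as a control variate, and new estimators that use decoder derivatives continue to appear [26, 27]. Shekhovtsov [17] analyzes the bias and variance of several binary estimators, and Kunes et al. [18] compare variances within a class of coordinatewise estimators. We are not aware of an earlier lower bound for structured latent variables that covers all estimators.

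The closest forward-only work is that of Berliner et al. [1] and Struminsky et al. [10]. The latter reduce the variance of REINFORCE [7] by conditioning the score on the execution trace of algorithms that preserve exponential noise, such as Kruskal's. Algorithm 1 needs no such invariance. Proposition 1 shows that conditioning the score cannot by itself reach the optimal rate on projective trees, even with a sample-independent baseline such as those of [8, 9].

Local resampling and conditional baselines are established tools for distributions with an explicit factorization [14, 15, 16]. Our contribution is an exact multiscale version for perturb-and-MAP, together with its variance bound and near-optimality.

Several ingredients are classical. Balanced splitting of derivations goes back to Lewis, Stearns and Hartmanis [21], and underlies the depth reduction of Valiant et al. [22]. Lemma 2 follows the principle of Barnes, Han and Özgür [20] that few bits carry little Fisher information. The relation between codes and program size in Theorem 3 was suggested by the trellis bounds of Lafourcade and Vardy [23]. Lemma 3 uses the van Trees argument [24], and Corollary 1 uses the standard analysis of stochastic gradient descent [25].

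## 6 Conclusion

For Lipschitz decoders on projective dependency trees, forward evaluations attain the minimax error of gradient estimation up to logarithmic factors, even in competition with estimators that differentiate the decoder. This supports the thesis of [1], through a forward-only estimator other than NES. For unambiguous, decomposable programs with at most $n^2$ parts, the worst-case variance scales as $n^2$ times the logarithm of the program size, again up to logarithmic factors.

These statements take the worst case over scores and decoders, so relaxations may still be better on particular instances. Our bound on MAP calls is a polynomial of high degree, and we have not evaluated the algorithm experimentally. The nearly quadratic upper bound does not cover non-projective trees or matchings. Whether it holds for them remains open.

## Appendix A: Proofs for hierarchical resampling

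### A.1 Proof of Lemma 1

**(a)** Scopes are nested along a derivation. The partition property is immediate in cases 1 and 2. In case 3, decomposability gives

$$E_a\setminus E_b=(E_a\setminus E_v)\ \sqcup\ (E_{v'}\setminus E_b)\ \sqcup\ E_{v''}\ \sqcup\ \big(E_v\setminus(E_{v'}\cup E_{v''})\big).$$

The remaining claims hold by construction. Note also that the child regions of $P$ have disjoint node sets, all contained in that of $P$.

**(b)** In case 2, $v$ is the larger child of a node of size greater than $2|P|/3$. Hence $|v|>|P|/3$, and both children have size at most $2|P|/3$. In case 3, the children $(a,v)$ and $(v',b)$ have size at most $|P|/2$, and $(v'',\bot)$ is next split by case 1 or 2.

Sizes therefore shrink by a factor of $2/3$ every two levels, so there are at most $L$ levels of regions. The sizes on each level sum to at most $n$.

**(c)** If a derivation contains $a$, then its parts derived from $a$ lie in $E_a$ and its other parts lie outside $E_a$. The latter follows from decomposability at a lowest common ancestor. Consequently, the parts derived in a region are exactly the parts of the structure that lie in the region's scope.

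Let $I=(a,b)$ be a region. Write $z=x+y$ and $z'=x'+y'$, where $x,x'$ are supported on $E_I$ and $y,y'$ are supported outside it. Exchanging the insides of $I$ in the two derivations shows that $x+y'$ and $x'+y$ are structures.

The perturbed scores agree outside $E_I$. Optimality of $z$ and of $z'$ then gives opposite inequalities between the scores of $y$ and $y'$, so these scores are equal. Uniqueness of the maximizer forces $y=y'$. Thus $\|z-z'\|_1\le2|I|$. By unambiguity, the two derivations have the same nodes and rules outside $I$.

We compare the ancestors of $I$ by induction from the root. Let $P=(a_P,b_P)$ be a proper ancestor in both trees. It suffices to show that $P$ is split identically in both, because exactly one child has a scope containing the nonempty set $E_I$.

*Case 2.* The two walks agree until they take a step from $a$. If they never take such a step, they stop at the same node. Otherwise, each stops at some node $v$ strictly below $a$. The nodes of $I$ lie in a single child of $P$, which must be $(a_P,v)$ since it contains $a$. Hence $v$ is not a node of $I$, so it is at or below $b$. Both walks therefore reach $b$, and they agree from there on.

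*Case 3.* The node $v$ selected in the first derivation belongs to no child of $P$, so it is not a node of $I$. Thus $v$ and its rule also occur in the second derivation. Two nodes of a derivation are nested exactly when their scopes meet, and their sizes then determine their order. So the step from $v$ to $v'$ lies on the path from $a_P$ to $b_P$ in both derivations. It is the unique step with $|v'|-|b_P|\le|P|/2<|v|-|b_P|$, and the splits coincide.

It remains to treat stubs, for which we show $z=z'$. For $I=(P,e)$, the argument above gives agreement outside $E_P$, and inside $E_P$ both structures contain only $e$. For $I=(P,\rho)$, neither structure has a part in $E_I$. Each then has the same score under $\gamma$ as under $\gamma'$, and uniqueness gives $z=z'$. ∎

### A.2 Proof of Lemma 2

Let $\tau=1+\log|E|$ and $\bar\xi_e=\max\{\xi_e,-\tau\}$. Since $1-\xi_e$ is a standard exponential,

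$$\mathbb E\|\bar\xi-\xi\|^2=2|E|e^{-1-\tau}\le1,$$

and hence also $\|\mathbb E\bar\xi\|\le1$.

We have $|\bar\xi_e|\le\min\{\tau,|\xi_e|\}$, so $\mathbb E\exp(\bar\xi_e^2/(2\tau))\le\mathbb E\exp(|\xi_e|/2)\le C$. The coordinates of $\bar\xi-\mathbb E\bar\xi$ are therefore independent and sub-Gaussian with variance proxy $C\tau$.

Conditioning on $\gamma_{-I}$ fixes $\nu_I$ and leaves the law of the coordinates in $E_I$ unchanged. Thus $\langle\nu_I,\bar\xi-\mathbb E\bar\xi\rangle$ is sub-Gaussian with the same proxy. The largest square among $K$ such variables has expectation at most $C\tau\log(2K)$, whatever their dependence. Finally,

$$|\langle\nu_I,\xi\rangle|\le|\langle\nu_I,\bar\xi-\mathbb E\bar\xi\rangle|+\|\mathbb E\bar\xi\|+\|\bar\xi-\xi\|,$$

which proves the lemma. ∎

### A.3 Proof of Theorem 1

Let $\mathbf 1_I$ indicate the event $I\in\mathcal T(z(\gamma))$, and let $\pi_I=\mathbb E[\mathbf 1_I\mid\gamma_{-I}]$. For an integrable function $X$ of $\gamma$, define

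$$\mathbb E_IX=\mathbb E[\mathbf 1_IX\mid\gamma_{-I}]/\pi_I,$$

with the value zero when $\pi_I=0$. This is the mean of $X$ at the output of $\mathrm{Resample}(\gamma,I)$. Put $\zeta_I=\mathbb E_I\xi_I$.

Suppose that $U$ coincides with a function of $\gamma_{-I}$ on the event $\mathbf 1_I=1$. Then, whenever the products are integrable,

$$\mathbb E[\mathbf 1_I\,UX]=\mathbb E[\mathbf 1_I\,U\,\mathbb E_IX].\tag{3}$$

By Lemma 1(c), Eq. 3 applies when $U$ is a function of the parent of $I$. When $I$ is a stub, it also applies to $U=f(z)$.

**Cost.** Each cell is resampled at most $|E|$ times, and each resampling takes $1/\pi_I$ trials in conditional expectation. Since $\mathbb E[\mathbf 1_I/\pi_I]\le1$, the expected number of MAP calls is at most $1+|E|K$.

**Unbiasedness.** For a region $P\in\mathcal T(z)$, let $\eta_P=\sum_{I\text{ child of }P}\zeta_I$ and $\bar f_P=\mathbb E_Pf(z)$. Steps 3 and 4 are independent given $\gamma$ and $P$, so

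$$\mathbb E\hat g=\sum_{P}\mathbb E\big[\mathbf 1_P\,(f(z)-\bar f_P)\,\eta_P\big],\tag{4}$$

where the sum runs over all possible regions.

If $I$ is a possible child of $P$, then $E_I\subseteq E_P$, so $\bar f_P$ is a function of $\gamma_{-I}$. Apply Eq. 3 with $X=\xi_I$ and $U=\bar f_P\cdot\mathbf 1\{\text{the parent of }I\text{ is }P\}$, and sum over $I$. Since the children's scopes partition $E_P$,

$$\mathbb E[\mathbf 1_P\bar f_P\,\eta_P]=\mathbb E[\mathbf 1_P\bar f_P\,\xi_P]=\mathbb E[\mathbf 1_P\bar f_P\,\zeta_P]=\mathbb E[\mathbf 1_Pf(z)\,\zeta_P].$$

The last two equalities use Eq. 3 for $P$. The sum in Eq. 4 now telescopes along the cell tree:

$$\mathbb E\hat g=\mathbb E\Big[f(z)\sum_{\text{regions }P\in\mathcal T(z)}(\eta_P-\zeta_P)\Big]=\mathbb E\Big[f(z)\Big(\sum_{\text{stubs }I\in\mathcal T(z)}\zeta_I-\zeta_{\rm root}\Big)\Big].$$

The root is always present and has scope $E$, so $\zeta_{\rm root}=\mathbb E\xi=0$. For each stub, Eq. 3 with $U=f(z)$ lets us replace $\zeta_I$ by $\xi_I$. The scopes of the stubs partition $E$. Therefore $\mathbb E\hat g=\mathbb E[f(z)\xi]=\nabla J(\theta)$.

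**Second moment.** For a non-root cell $I\in\mathcal T(z)$, let $k_I$ be the size of its parent. Lemma 1(a,b) gives $\sum_Ik_I\le4W\le4nL$. By Lemma 1(c), $|f(z)-f(z')|\le2|P|$. Siblings have disjoint scopes, so

$$\mathbb E[\|\hat g\|^2\mid\gamma]\le4W\sum_{I\ne{\rm root}}\mathbf 1_I\,k_I\,\mathbb E[\|\hat\zeta_I\|^2\mid\gamma].$$

Let $\nu_I=\zeta_I/\|\zeta_I\|$, or zero if $\zeta_I=0$. Then $\|\zeta_I\|=\mathbb E_I\langle\nu_I,\xi\rangle$. Since $\hat\zeta_I$ averages $|E|$ independent draws, Jensen's inequality gives

$$\mathbb E[\|\hat\zeta_I\|^2\mid\gamma]\le\|\zeta_I\|^2+\frac{\mathbb E_I\|\xi\|^2}{|E|}\le\mathbb E_IQ,\qquad Q=\max_{I'}\langle\nu_{I'},\xi\rangle^2+\frac{\|\xi\|^2}{|E|}.$$

Now use $W\le nL$, followed by Eq. 3 with $U=k_I$:

$$\mathbb E\|\hat g\|^2\le4nL\ \mathbb E\Big[Q\sum_{I\ne{\rm root}}\mathbf 1_Ik_I\Big]\le16n^2L^2\,\mathbb EQ.$$

Lemma 2, together with $\mathbb E\|\xi\|^2=|E|$ and $K\le4S^3$, completes the proof. ∎

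### A.4 Proof of Corollary 1

Sample a training point and multiply $\hat g/n$ by the transposed encoder Jacobian. The result is unbiased for $\nabla\ell$ and has second moment at most $V=O(B^2\log^4n)$. For step size $\eta$, smoothness gives

$$\mathbb E\ell(\phi^{(t+1)})\le\mathbb E\ell(\phi^{(t)})-\eta\,\mathbb E\|\nabla\ell(\phi^{(t)})\|^2+\eta^2\beta V/2.$$

The values of $\ell$ lie in an interval of length 2. Summing over $t$ bounds the average squared gradient by $2/(\eta T)+\eta\beta V/2$. Take $\eta=2/\sqrt{\beta VT}$. ∎

## Appendix B: Proofs of the lower bounds

### B.1 Proof of Lemma 3

Write $N=|\mathcal C|$ and $\Delta=2qd$.

**Step 1: the decoders.** Let $\operatorname{dist}(x,z_s)$ be the $\ell_1$ distance restricted to the parts in $\bigcup_iA_i^\pm$. It is affine in $x$ on $[0,1]^E$. Distinct structures $z_s$ are at distance at least $\Delta$.

Fix a smooth $\psi$ with $\psi(0)=1$, $\psi=0$ on $[1/3,\infty)$, and $|\psi'|\le4$. For $\varepsilon\in\{\pm1\}^{\mathcal C}$, define

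$$f_\varepsilon(x)=\frac\Delta4\sum_{s\in\mathcal C}\varepsilon_s\,\psi\big(\operatorname{dist}(x,z_s)/\Delta\big).$$

The summands have disjoint closed supports. Hence $f_\varepsilon\in\mathcal F$, $f_\varepsilon(z_s)=\Delta\varepsilon_s/4$, and any gradient call can be answered by looking up at most one entry of $\varepsilon$.

**Step 2: the gradient.** Give score zero to the parts in $A_0$ and the $A_i^\pm$, and score $-\lambda$ to all other parts. Define

$$y_i=\big(\mathbf 1_{A_i^+}-\mathbf 1_{A_i^-}\big)/\sqrt{2q},\qquad Y_i=\langle y_i,\gamma\rangle,\qquad s(Y)=\arg\max_{s\in\mathcal C}\langle s,Y\rangle.$$

The $y_i$ are orthonormal. The $Y_i$ are independent and symmetric, with variance $\pi^2/6<2$.

As $\lambda\to\infty$, $z(\gamma)$ converges almost surely to $z_{s(Y)}$. By Eq. 1, $\nabla J$ converges to $\mathbb E[f_\varepsilon(z_{s(Y)})\xi]$, uniformly over the finitely many $\varepsilon$. Since the risk takes a supremum over $\theta$, it suffices to bound the error in estimating this limit.

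Moving the scores by $ty_i$ shifts $Y_i$ by $t$. Multiplication by a codeword preserves both $\mathcal C$ and the law of $Y$. So the probability of selecting $s$ under the shift $t$ equals the probability of selecting the all-ones codeword under the shift $s_it$. Its derivative at zero therefore has the form $\kappa_is_i/N$, with $\kappa_i$ independent of $s$. The component of the limiting gradient along $y_i$ is $(\Delta/4)G_i$, where

$$G_i=\frac{\kappa_i}N\sum_{s\in\mathcal C}s_i\varepsilon_s.$$

**Step 3: the size of the $\kappa_i$.** We claim that

$$0\le\kappa_i\le1,\qquad\sum_i\kappa_i\ge c_1r\tag{5}$$

for an absolute constant $c_1>0$.

The number $\kappa_i$ is the derivative of $\mathbb Es_i(Y)$ under the shift. It equals $\mathbb E[s_i(Y)\langle y_i,\xi\rangle]$, which is at most one. Moreover, $s_i(Y)=\operatorname{sign}(Y_i-T_i)$ for a possibly infinite threshold $T_i$ that depends only on the other coordinates. Thus $\kappa_i=2\mathbb E\varphi_q(T_i)\ge0$, where $\varphi_q$ is the density of $Y_i$.

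Each $Y_i$ is a normalized sum of $q$ logistic variables, so $\varphi_q$ is positive and continuous. By the local limit theorem [28], the densities of normalized sums of centered i.i.d. variables with a bounded density and finite variance converge uniformly to a Gaussian density. Hence $\varphi_q$ is bounded below on every fixed bounded interval, uniformly in $q$. In particular, $\mathbb E|Y_i|\ge4c_0$ for an absolute $c_0>0$.

Choose $\log_2N\ge r/4$ coordinates on which every sign pattern extends to exactly one codeword. Take the codeword that matches the signs of $Y$ on them. The other coordinates contribute zero in expectation, so

$$\sum_i\mathbb E[s_i(Y)Y_i]=\mathbb E\max_s\langle s,Y\rangle\ge c_0r.$$

On the other hand, for any $t_0>0$, symmetry gives

$$\mathbb E[s_i(Y)Y_i]=\mathbb E\big[|Y_i|\,\mathbf 1\{|Y_i|>|T_i|\}\big]\le2\,\mathbb P(|T_i|\le t_0)+2/t_0.$$

With $t_0=4/c_0$, we obtain $\sum_i\mathbb P(|T_i|\le t_0)\ge c_0r/4$. The lower bound on $\varphi_q$ over $[-t_0,t_0]$ proves Eq. 5.

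**Step 4: estimation from lookups.** Let $\delta=r^{-1/2}$. Draw $\alpha_1,\dots,\alpha_r$ independently with density $\delta^{-1}\cos^2(\pi t/(2\delta))$ on $[-\delta,\delta]$. The Fisher information of this prior has trace $\pi^2r/\delta^2=\pi^2r^2$. Given $\alpha$, draw the signs $\varepsilon_s$ independently with means $\frac12\sin\langle\alpha,s\rangle$.

Put $g(\alpha)=\mathbb E[G\mid\alpha]$. For each $s$ we have $\mathbb E\cos\langle\alpha,s\rangle\ge1-r\delta^2/2=1/2$. Eq. 5 therefore gives

$$\mathbb E\sum_i\partial_ig_i(\alpha)\ge\frac{c_1r}4,\qquad\mathbb E\|G-g(\alpha)\|^2\le\frac rN.\tag{6}$$

To bound the average error, we may fix the randomness of the estimator $\hat G$ and assume that it never repeats a lookup. Let $p(\alpha,\Pi)$ be the joint density of $\alpha$ and the sequence $\Pi$ of answers.

Each lookup contributes a conditionally centered term to $\nabla_\alpha\log p$, with conditional second moment at most $(r/4)/(3/4)=r/3$. Hence

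$$\mathbb E\|\nabla_\alpha\log p\|^2\le mr/3+\pi^2r^2.$$

The prior vanishes on the boundary of its support, so integration by parts gives

$$\mathbb E\big\langle\hat G-g(\alpha),\nabla_\alpha\log p\big\rangle=\mathbb E\sum_i\partial_ig_i(\alpha).$$

By Cauchy–Schwarz and Eq. 6, $\mathbb E\|\hat G-g(\alpha)\|^2\ge c_2r/(m+r)$ for an absolute $c_2>0$. Consequently,

$$\mathbb E\|\hat G-G\|^2\ge\frac{c_2r}{2(m+r)}-\frac rN\ge\frac{c_2r}{4(m+r)},$$

provided $C_0\ge4/c_2$. Multiplying by $(\Delta/4)^2$ proves the lemma. ∎

For the remaining proofs, fix an absolute $C_1$ such that $k\ge C_1\log(2m)$ implies $2^k\ge C_0(m+4k)$ for all $m\ge1$.

### B.2 Proof of Theorem 2

For the upper bound, average $\lfloor m/2\rfloor$ independent runs of Algorithm 1 on Eisner's program. If $m=1$, output zero and use Eq. 2.

For the lower bound, let the first word be an anchor $a_0$. Follow it by $r$ blocks of $q\ge2$ words, placing an anchor $a_i$ after block $i$. Let $A_0$ contain the arc from the root symbol to $a_0$, the arcs $a_{i-1}\to a_i$, and a left-to-right chain from $a_r$ through any remaining words. Number the words of block $i$ by $1,\dots,q$, and set

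$$A_i^+=\{a_i\to1,\ 1\to2,\ \dots,\ q-1\to q\},$$

$$A_i^-=\{a_{i-1}\to q,\ q\to q-1,\ \dots,\ 2\to1\}.$$

Every choice of one of these two sets per block gives a projective tree.

Conversely, consider a projective tree that uses only the listed arcs. It contains all of $A_0$, and each word of block $i$ takes its head from $A_i^+$ or from $A_i^-$. If word $j+1$ uses $A_i^+$ and word $j$ uses $A_i^-$, they form a cycle. So the words that use $A_i^+$ form a prefix of the block. If this prefix is neither empty nor the whole block, the tree contains the crossing arcs $a_i\to1$ and $a_{i-1}\to q$. Hence $\mathcal D_n$ contains the code $\{\pm1\}^r$ with multiplicity $q$.

Take $r=\lceil C_1\log(2m)\rceil$ and $q=\lfloor(n-1)/r\rfloor-1$. For large $n$ and $m\le e^{cn}$, we have $r\le n/5$, and hence $q\ge n/(2r)\ge2$. Since $r\le Cm$, Lemma 3 with $d=1$ gives

$$R_{\rm grad}(\mathcal D_n,m)\ge c\,\frac{n^2}{r^2}\cdot\frac rm\ge\frac{c'n^2}{m\log(2m)}.$$

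This proves the theorem. ∎

### B.3 Proof of Proposition 1

Use the construction of B.2 with one block of length $q=\lfloor n/2\rfloor$ and $r=\lfloor n/10\rfloor$ blocks of length 2. Assign scores as in Step 2 of B.1. Let $f(z)$ count the arcs of $z$ in the set $A^+$ of the long block.

As $\lambda\to\infty$, the signs of the blocks become independent and uniform. For a short block $i$, the quantity $\langle y_i,\nabla\log p_\theta(z_s)\rangle$ converges to $\kappa s_i$, where $\kappa=2\varphi_2(0)>0$. So for large $\lambda$, each of the $2^{r+1}$ trees $z_s$ satisfies

$$p_\theta(z_s)\ge2^{-r-2},\qquad\mathbb E[\|\omega\|^2\mid z=z_s]\ge\|\nabla\log p_\theta(z_s)\|^2\ge\kappa^2r/2.$$

Half of these trees have $f=0$ and half have $f=q$. Since $b^2+(q-b)^2\ge q^2/2$ for every $b$, the estimator has second moment at least $\kappa^2rq^2/16$. Its mean is $\nabla J$, whose squared norm is at most $n^2$ by Eq. 2. The variance is thus at least $cn^3$ for large $n$. ∎

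### B.4 Proof of Theorem 3

Here $\log(2S)\le Cw\log n$, so Theorem 1 bounds the second moment by $Cn^2w\log^4n$. Averaging independent runs, or outputting zero when that is better, proves the upper bound.

For the lower bound, we use a linear code of length $4w$, dimension $w$ and distance greater than $0.8w$. It exists by the Gilbert–Varshamov argument. Indeed, a random linear map $\mathbb F_2^w\to\mathbb F_2^{4w}$ sends some nonzero vector to a word of weight at most $0.8w$ with probability at most $2^{w+4wH(0.2)-4w}<1$, where $H$ is the binary entropy.

Let $\mathcal C$ be the product of $t=\lceil C_1\log(2m)/w\rceil$ copies of this code. It has length $r=4wt$, dimension $r/4$, distance $d>0.8w$, and at least $C_0(m+r)$ codewords. Our assumptions give $r\le4w+4C_1\log(2m)\le n$.

Set $q=\lfloor n/r\rfloor$ and $|A_0|=n-qr$, and let $\mathcal Z=\{z_s:s\in\mathcal C\}$. This family uses at most $2n$ parts.

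To generate it, give each of the $t$ copies an item with one separate chain of rules per codeword. These chains use at most $n2^w$ binary rules in total. Joining the copies and $A_0$ takes at most $n$ more, and there are at most $2n$ terminal rules. The program is decomposable and unambiguous, with at most $3n2^w$ rules.

Since $qd\ge n/(10t)$, Lemma 3 gives

$$R_{\rm grad}(\mathcal Z,m)\ge c\,\frac{n^2}{t^2}\min\{1,wt/m\}.$$

If $t=1$, the claim follows. If $t>1$, then $wt\le2C_1\log(2m)\le Cm$. The right-hand side is then at least $c'n^2w/(tm)$, and $t\le2C_1\log(2m)$ completes the proof. ∎
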